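# The Adaptive k-Meteorologists Problem and Its Solution by Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper makes three contributions to the problem of KWIK-learning a union of $k$ classes of probabilistic concepts. First, we give a short proof of the sample-complexity upper bound of Diuk, Li, and Leffler (2009), using one weight per class, one algebraic identity, and Markov's inequality. The proof also lowers the cost of choosing among the classes from $O(\frac{k}{\epsilon^2}\ln\frac{k}{\delta})$ to $O(\frac{k}{\epsilon^2}\ln\frac{1}{\delta})$. Second, we show that the new rate is optimal, which corrects the lower bound stated in that paper. Finally, we use the same method to prove the original upper bound for the original algorithm, with its original parameters.

## 1. Introduction

Suppose two radio stations disagree about today's weather. One puts the chance of rain at 70%, the other at 30%, and each is willing to bet at its own odds. You can sell the first a ticket that pays a dollar if it rains for 70 cents, buy the same ticket from the second for 30 cents, and keep 40 cents whatever happens. Yet you are unlikely ever to get rich at the expense of a station that reports the true probabilities. So why not keep an account for each station in town, and stop listening to a station once it has made you rich?

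We show that this rule solves the *Adaptive k-Meteorologists Problem* of Diuk et al. (2009), in which $k$ learners of probabilistic concepts (Kearns & Schapire, 1994) must be combined in the *KWIK* framework (Li et al., 2008). Their main theorem says that the combination needs only $O(\frac{k}{\epsilon^2}\ln\frac{k}{\delta})$ labels beyond those the learners request. It has since been used in this form in reinforcement learning (*e.g.*, Guo & Brunskill, 2017). Their algorithm compares squared errors for all pairs of learners. The proof they outline, with details deferred to Li (2009), has four steps: a comparison of expected squared errors, a perturbation bound for approximately correct learners, Hoeffding's inequality for the pairwise tests, and a count of the tests.

Our first contribution is a simpler proof of a stronger bound (Theorem 1). Each disagreement increases the product of the $k$ accounts by a fixed factor, and each account is bounded, so disagreements are few. Probability is needed only to protect the account of the one correct learner. There are no squared errors, pairwise statistics, or Hoeffding bounds, and there is no union bound over rivals.

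Our second contribution is a matching lower bound (Theorem 2). The third is a short proof of the theorem of Diuk et al. for their own algorithm (Theorem 3), in which a pathwise estimate replaces the first three steps above.

The ingredients have a history. Testing by betting goes back to Ville (1939). The principle that two successful forecasters must agree is called *Jeffreys's law* by Dawid (1984). Its game-theoretic proofs (Vovk, 2009; Shafer & Vovk, 2019, Section 10.7) are the closest precedent for our argument. In particular, Vovk (2023, Theorem 5.1) bets against two forecasters so that the product of the two capitals grows on every outcome. Lattimore et al. (2013) eliminate reinforcement-learning models by updating separate statistics for the most optimistic and the most pessimistic one. It is also known that keeping one account per candidate avoids a multiplicity correction (see, *e.g.*, Kuang & Xia, 2026). What we add is a linear form of the two-forecaster bet that tolerates inexact predictions, and its consequences for KWIK learning.

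## 2. KWIK Learning Probabilistic Concepts

A probabilistic concept is a function $h : X \to [0,1]$, where $h(x)$ is read as the probability that input $x$ has label 1. A hypothesis class $H$ is a set of such functions.

### 2.1. The KWIK Model

Fix $0<\epsilon,\delta<1$ and an unknown target $h^*\in H$. At each timestep $t=1,2,\ldots$:

- The environment picks an input $x_t$, possibly depending on the past. Write $y_t=h^*(x_t)$.
- The learner outputs a number $\hat y_t\in[0,1]$ or the symbol $\perp$ ("I don't know").
- After a $\perp$, the learner sees a label $z_t\in\{0,1\}$, which equals 1 with probability $y_t$ given everything that has happened so far.

An algorithm has *sample complexity* $\zeta(\epsilon,\delta)$ if, for every target and environment, both of the following hold with probability at least $1-\delta$:

1. (*Accuracy*) Every numerical output satisfies $|\hat y_t-y_t|<\epsilon$.
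2. (*Sample Complexity*) At most $\zeta(\epsilon,\delta)$ outputs are $\perp$.

### 2.2. The (Adaptive) k-Meteorologists Problems

In the adaptive problem, we are given sub-algorithms $\mathcal A_1,\ldots,\mathcal A_k$ that learn classes $H_1,\ldots,H_k$ with sample complexities $\zeta_1,\ldots,\zeta_k$. We must learn $H_1\cup\cdots\cup H_k$. The non-adaptive problem is the case $H_i=\{h_i\}$, where $\zeta_i=0$.

The sub-algorithms will be run with some accuracy $\alpha$ and confidence $\beta$. The definition above promises nothing about $\mathcal A_i$ when $h^*\notin H_i$, so it could output $\perp$ forever. The bound of Diuk et al. tacitly excludes this. We do so explicitly: if $\mathcal A_i$ is about to exceed $\zeta_i(\alpha,\beta)$ outputs of $\perp$, it predicts $1/2$ from then on. This cap loses no generality, because it alters no run that meets the two requirements.

Throughout, $r$ is a fixed index with $h^*\in H_r$. In both algorithms below, $\mathcal A_r$ receives a label exactly when it outputs $\perp$. Until it is dropped, it is therefore in an ordinary KWIK run, whose environment consists of everything else. Let $G$ be the event that $\mathcal A_r$ meets its two requirements in this run. Then $\Pr(G)\ge 1-\beta$, and on $G$ every numerical prediction of $\mathcal A_r$ is within $\alpha$ of $y_t$.

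### 2.3. Solution

Algorithm 1 keeps a weight $w_i$, the capital of a gambler who bets against $\mathcal A_i$. When a sub-algorithm outputs $\perp$, or when all predictions are close, it acts as the algorithm of Diuk et al. does. Any other timestep is called a *dispute*. In a dispute, we bet that the highest prediction is too high and that the lowest is too low.

**Algorithm 1** The Betting Algorithm.

Run each $\mathcal A_i$ with parameters $\alpha$ and $\beta$. Set $\lambda=\epsilon/4$ and $w_1=\cdots=w_k=1$. At timestep $t$:

1. Let $R=\{i: w_i<2/\delta\}$, and get the prediction $\hat y_{ti}$ of $\mathcal A_i$ on $x_t$ for each $i\in R$. (If $R$ is empty, output any number.)
2. If some $\hat y_{ti}=\perp$, output $\perp$ and pass $z_t$ to the sub-algorithms that predicted $\perp$.
3. Otherwise, let $a,b\in R$ have the largest and smallest predictions, and let $\mu=(\hat y_{ta}+\hat y_{tb})/2$. If $\hat y_{ta}-\hat y_{tb}\le\epsilon$, output $\mu$.
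4. Otherwise (a dispute), output $\perp$, observe $z_t$, and update
$$w_a\leftarrow w_a\bigl(1+\lambda(\mu+\lambda-z_t)\bigr),\qquad w_b\leftarrow w_b\bigl(1+\lambda(z_t-\mu+\lambda)\bigr).$$

### 2.4. Analysis

We prove an upper bound and then a lower bound of the same order. The only probabilistic tool in the upper bound is the fact that a fair game rarely makes a gambler rich.

**Lemma 1** (Ville, 1939) *Let each stake $s_t\in[-1,1]$ be determined before $z_t$ is drawn, and let*
$$M_T=\prod_{t\le T}\bigl(1+s_t(z_t-y_t)\bigr),$$
*where timesteps without a label contribute a factor of 1. For every $L>1$, the probability that $M_T\ge L$ for some $T$ is at most $1/L$.*

**Proof:** Set all stakes to zero once the product has reached $L$. Each factor is nonnegative and has conditional mean 1, so $\mathbb E M_T=1$. By Markov's inequality, $L$ is reached by time $T$ with probability at most $1/L$. Let $T\to\infty$. □

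**Theorem 1** *For any $0<\alpha\le\epsilon/4$ and $0<\beta\le\delta/2$, the sample complexity of Algorithm 1 is at most*
$$\frac{17k}{\epsilon^2}\ln\frac4\delta+\sum_{i=1}^k\zeta_i(\alpha,\beta).$$

**Proof:** *Sample complexity.* Step 2 outputs $\perp$ at most $\sum_i\zeta_i(\alpha,\beta)$ times, so it remains to count disputes. The two factors in Step 4 are $1+\lambda^2\pm\lambda(\mu-z_t)$. Both lie in $(0,2)$, and their product is
$$(1+\lambda^2)^2-\lambda^2(\mu-z_t)^2\ \ge\ 1+\lambda^2 .$$
A weight changes only while it is below $2/\delta$, so it never exceeds $4/\delta$. After $N$ disputes, therefore,
$$(1+\lambda^2)^N\ \le\ w_1w_2\cdots w_k\ \le\ (4/\delta)^k .$$
Since $\ln(1+\lambda^2)\ge\lambda^2/(1+\lambda^2)\ge\epsilon^2/17$, this gives $N\le\frac{17k}{\epsilon^2}\ln\frac4\delta$.

*Accuracy.* In Lemma 1, stake $-\lambda$ in disputes with $a=r$, stake $\lambda$ in disputes with $b=r$, and stake 0 otherwise. In a dispute, both extreme predictions are more than $2\lambda$ from $\mu$. On $G$, it follows that $y_t>\mu+\lambda$ if $a=r$, and $y_t<\mu-\lambda$ if $b=r$. In either case $w_r$ is multiplied by at most $1+s_t(z_t-y_t)$. So on $G$ we have $w_r\le M_t$ after every timestep $t$.

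With probability at least $1-\beta-\delta/2\ge1-\delta$, the event $G$ holds and $M_t$ stays below $2/\delta$. Then $r$ never leaves $R$, and every numerical output satisfies
$$|\mu-y_t|\le|\mu-\hat y_{tr}|+|\hat y_{tr}-y_t|\le\epsilon/2+\epsilon/4<\epsilon. \qquad\square$$

Taking $\alpha=\frac\epsilon8$ and $\beta=\frac{\delta}{k+1}$ gives the bound of Diuk et al. (2009, Theorem 1), with the $k$ removed from the logarithm. The next theorem shows that the first term cannot be reduced further. As in the lower-bound sketch of Diuk et al., the environment makes the learner confront the wrong hypotheses in turn. The proof is a standard change of measure, of the kind used for bandits (Mannor & Tsitsiklis, 2004).

**Theorem 2** *Let $k\ge2$, $\epsilon\le1/8$, and $\delta\le1/32$. There is a class of $k$ concepts on which every algorithm has sample complexity*
$$\zeta\ \ge\ \frac{k-1}{64\epsilon^2}\ln\frac1{16\delta}\ =\ \Omega\Bigl(\frac k{\epsilon^2}\ln\frac1\delta\Bigr).$$

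**Proof:** Let $X=\{1,\ldots,k-1\}$ and $h_k\equiv\frac12$. For $j<k$, let $h_j$ equal $p=\frac12+2\epsilon$ at input $j$ and $\frac12$ elsewhere. Write $P_j$ and $\mathbb E_j$ for probability and expectation under target $h_j$. In phase $j=1,\ldots,k-1$, the environment repeats input $j$ until the learner outputs a number. Let $N_j$ be the number of $\perp$s in this phase. We may draw an infinite sequence of independent labels for each input in advance.

Let $S$ be the event that the learner meets both requirements for target $h_k$, so that $P_k(S)\ge\frac12$. On $S$, all phases end and $\sum_jN_j\le\zeta$. Choose $j$ with $\mathbb E_k[N_j\mid S]\le\zeta/(k-1)$, and put $n=\lfloor2\zeta/(k-1)\rfloor$. Markov's inequality gives $P_k(N_j\le n\mid S)\ge\frac12$.

Let $E$ be the event that phase $j$ is reached and ends, after at most $n$ outputs of $\perp$, with a prediction below $\frac12+\epsilon$. Then $P_k(E)\ge\frac14$. Such a prediction is inaccurate for $h_j$, so $P_j(E)\le\delta$.

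The event $E$ depends only on the learner's random choices, the labels of inputs smaller than $j$, and the first $n$ labels of input $j$. Only these last $n$ labels have different laws under $P_k$ and $P_j$. Their likelihood ratio $\Lambda$, of $P_k$ to $P_j$, satisfies
$$\mathbb E_j\Lambda^2=\Bigl(\frac1{4p}+\frac1{4(1-p)}\Bigr)^n=(1-16\epsilon^2)^{-n}\le e^{32\epsilon^2n}.$$
By the Cauchy–Schwarz inequality,
$$\tfrac1{16}\le P_k(E)^2=\bigl(\mathbb E_j[\Lambda\mathbf 1_E]\bigr)^2\le\delta\,e^{32\epsilon^2n}.$$
The claim follows from $n\le2\zeta/(k-1)$. □

In this range of parameters, the k-Meteorologists Problem thus has worst-case sample complexity $\Theta(\frac k{\epsilon^2}\ln\frac1\delta)$. Diuk et al. (2009, Theorem 2) state a lower bound of $\Omega(\frac k{\epsilon^2}\ln\frac k\delta)$. Theorem 2 recovers it when $\delta\le k^{-c}$ for a constant $c>0$. It cannot hold in general, since for fixed $\epsilon$ and $\delta$ Theorem 1 gives $O(k)$.

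Intuitively, the $k-1$ eliminations need not be separate tests that each receive a share $\delta/(k-1)$ of the failure probability. Algorithm 1 carries the evidence in favor of the target from one rival to the next.

## 3. Pairwise Comparison of Squared Errors

The upper bound of Diuk et al. is stated for a particular algorithm. In this section we prove that statement as well, again from Lemma 1 alone.

### 3.1. The Adaptive k-Meteorologists Algorithm

**Algorithm 2** (Diuk et al., 2009, Algorithm 1).

Run each $\mathcal A_i$ with $\alpha=\frac\epsilon8$ and $\beta=\frac\delta{k+1}$. Start with $R=\{1,\ldots,k\}$ and $\Delta_{ij}=0$ for all $i<j$. At each timestep, get the predictions of the members of $R$ and follow Steps 2 and 3 of Algorithm 1. In a dispute, output $\perp$, observe $z_t$, and *compare* every pair $i<j$ in $R$ with $|\hat y_{ti}-\hat y_{tj}|\ge\epsilon/2$, as follows:

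1. Add $(\hat y_{ti}-z_t)^2-(\hat y_{tj}-z_t)^2$ to $\Delta_{ij}$.
2. If this is the pair's $m$-th comparison, remove $i$ from $R$ if $\Delta_{ij}>0$, and remove $j$ otherwise.

The pairs are listed at the start of the dispute.

### 3.2. Analysis

Here the gamblers appear only in the analysis. We show that if a rival eliminates $r$, then a gambler who bets in that rival's direction has become rich in a fair game.

**Theorem 3** (Diuk et al., 2009, Theorem 1) *With $m=\bigl\lceil\frac{256}{\epsilon^2}\ln\frac{k^2}\delta\bigr\rceil$, the sample complexity of Algorithm 2 is at most*
$$(k-1)m+\sum_{i=1}^k\zeta_i\Bigl(\frac\epsilon8,\frac\delta{k+1}\Bigr)=O\Bigl(\frac k{\epsilon^2}\ln\frac k\delta\Bigr)+\sum_{i=1}^k\zeta_i\Bigl(\frac\epsilon8,\frac\delta{k+1}\Bigr).$$

**Proof:** Fix $j\ne r$. Whenever $r$ and $j$ are compared, put $d_t=\hat y_{tj}-\hat y_{tr}$ and stake $s_t=d_t/8$. Stake 0 at all other timesteps. On $G$, each comparison has $|\hat y_{tr}-y_t|\le\epsilon/8\le|d_t|/4$, so
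$$(\hat y_{tr}-z_t)^2-(\hat y_{tj}-z_t)^2=2d_t(z_t-\hat y_{tr})-d_t^2\le2d_t(z_t-y_t)-d_t^2/2 .$$
Suppose $G$ holds and $j$ eliminates $r$ at time $T$. The left side then has a nonnegative sum over the $m$ comparisons. Hence $\sum d_t(z_t-y_t)\ge V/4$, where $V=\sum d_t^2\ge m\epsilon^2/4$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$,
$$\ln M_T\ \ge\ \frac V{32}-\frac V{64}\ \ge\ \frac{m\epsilon^2}{256}\ \ge\ \ln\frac{k^2}\delta .$$
By Lemma 1, this happens with probability at most $\delta/k^2$. So $G$ holds and $r$ is never removed, except with probability at most
$$\frac\delta{k+1}+\frac{(k-1)\delta}{k^2}\le\frac{2\delta}{k+1}\le\delta.$$

In that case, every numerical output is within $\epsilon/2+\epsilon/8$ of $y_t$. We count disputes as Diuk et al. do. In each dispute, one of the two extreme predictions is more than $\epsilon/2$ from $\hat y_{tr}$, so $r$ is compared with some rival. A rival is gone after $m$ such comparisons, so there are at most $(k-1)m$ disputes. Every other $\perp$ is requested by a sub-algorithm. □

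The proof also covers two other readings of the original statement. First, suppose removals take effect immediately within a dispute. We then stake whenever the pair qualifies at the start of the dispute. A comparison is skipped only if one member has just been removed, which makes that dispute the pair's last, so both the probability estimate and the count stand. Second, instead of imposing the cap of Section 2.2, one may assume that each $\mathcal A_i$ with $i\ne r$ respects its bound with probability at least $1-\frac\delta{k+1}$. The unused failure probability $\frac{(k-1)\delta}{k+1}$ pays for this.

## 4. Conclusions

We have proved the Adaptive k-Meteorologists bound by betting against the two most extreme forecasts. The product of the accounts bounds the number of disputes on every run, and one application of Markov's inequality protects the correct forecaster. The resulting overhead, $O(\frac k{\epsilon^2}\ln\frac1\delta)$, is optimal up to a constant factor. The same lemma gives a short proof for the original pairwise algorithm.

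Algorithm 1 meets the same KWIK requirements as that algorithm, so it can be substituted wherever only those requirements are used. It keeps $k$ weights in place of statistics for $\binom k2$ pairs.
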